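# Dynamic Pricing For Non-Perishable Products With Demand Learning: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Araman and Caldentey (2009) consider a retailer who sells a finite stock to a price-sensitive Poisson stream of buyers while learning whether the market is large or small. Their central result is that the optimality equation has a unique solution, which is convex and decreasing in the belief that the market is small and becomes linear as the stock grows. The equation is singular at both ends of the belief interval. We give a short proof that needs no analysis of these singularities. We keep their assumptions: bounded demand intensities, a continuous revenue rate, and market sizes on either side of the break-even level. After a change of variable and a shift, the equation becomes a fixed-point problem for a contraction on convex functions. This yields existence, the border conditions and the shape of the solution together. One comparison inequality then yields uniqueness and the large-inventory limit. The same contraction, with one maximum inserted, solves the problem in which the retailer may stop selling.

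**Keywords:** Dynamic pricing, Bayesian demand learning, intensity control, contraction mapping, optimal stopping.

## 1 Introduction

This paper revisits the optimality equation of a retailer who prices a non-perishable product without knowing the size of its market. Our purpose is to derive the existence, uniqueness and shape of its solution by elementary means.

In the model of Araman and Caldentey (2009), henceforth AC, the state consists of the inventory $n$ and the probability $q$ that the market is small. For each $n$, the Hamilton-Jacobi-Bellman (HJB) equation is a nonlinear differential equation in $q$. A retailer who is certain learns nothing, so the coefficient of the derivative vanishes at $q=0$ and $q=1$. These are exactly the points at which the border conditions are imposed.

AC overcome this difficulty with four lemmas and an auxiliary proposition (their Appendix B; we use the numbering of the working-paper version). They classify the solutions of the differential equation by their limits at $q=1$, form envelopes of the classes, identify the limits at both ends, and compute a derivative at the singular point. Convexity, the large-inventory limit and the stopping problem require further, separate arguments. We know of no other proof.

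The paper proceeds as follows. Section 2 describes the model and Section 3 treats a known market size. Section 4 contains the main result, Propositions 2 and 3, which covers Propositions 4, 5 and 7 of AC. Section 5 adds the option to stop and covers their Propositions 6 and 9. Section 6 allows finitely many market sizes and Section 7 concludes. The proof of the main result occupies Sections A1–A3 of Appendix A. Appendix B checks that the solutions of the HJB equations are the optimal values, a step for which AC rely on standard control theory.

Our contribution is the proof, and it rests on one observation. If the HJB equation is written per unit of demand intensity, the control disappears from the derivative term. What remains is a fixed linear operator whose inverse is an explicit integral, well behaved on the closed interval $[0,1]$. Banach's fixed point theorem then applies. We use none of the lemmas of AC, and we do not need the differentiability of the inverse Fenchel-Legendre transform assumed in their Appendix B.

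We end this Introduction with the earlier work on which we draw. The pricing model descends from Gallego and van Ryzin (1994). The formulation with learning, the use of the Fenchel-Legendre transform and the statements proved here are due to AC, whose convergence argument also gives a geometric rate. Farias and Van Roy (2010) analyze a closely related pricing model, and Keller and Rady (2010) solve similar differential-difference equations for Poisson bandits. Baradel and Cormier (2024) treat control under an unknown intensity by viscosity solutions.

The tools are classical. Adding a multiple of the unknown to both sides of an equation is the basic device of monotone iteration (Sattinger 1972), and is akin to uniformization (Lippman 1975). Comparing two solutions at a maximum of their difference is the usual maximum principle (see Crandall et al. 1992). Preservation of convexity under Bayes' rule is familiar from Smallwood and Sondik (1973). The closest method is the first-jump operator of Gugerli (1986) and Davis (1993), which Ludkovski and Sezer (2011) show to preserve convexity under Poisson observations. That operator optimizes over a whole plan up to the next jump, so the smoothness of its output needs separate study. Ours optimizes pointwise and then integrates, so its output is differentiable by construction.

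## 2 Model Description

A retailer holds $n$ units and controls an intensity $\lambda_t\in[0,\Lambda]$ by posting the price $p(\lambda_t)\ge0$. Sales occur at rate $\theta\lambda_t$. The revenue rate $c(\lambda)\triangleq\lambda p(\lambda)$ is continuous on $[0,\Lambda]$, with $c(0)=0$ and $c^*\triangleq\max c>0$. It need not be concave or differentiable. Cash flows are discounted at rate $r>0$, and a reward $R$ is collected when selling ends. As in AC, we normalize so that $c^*=rR$ and assume that $\theta\in\{\theta_L,\theta_H\}$, where
$$0<\theta_L\le1\le\theta_H .$$
We take $\theta_L<\theta_H$, since otherwise there is nothing to learn and every value function equals $R$.

The retailer has a prior $q=\mathbb P_q(\theta=\theta_L)$, observes only sales, and maximizes
$$\mathbb E_q\left[\int_0^\tau e^{-rt}\,\theta\,c(\lambda_t)\,dt+e^{-r\tau}R\right],\tag{1}$$
with $e^{-r\infty}=0$. In Section 4, $\tau$ is the time at which the stock runs out. In Section 5, the retailer may stop earlier.

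At time zero and after each sale, a policy selects a Borel schedule of intensities to follow until the next sale. If stopping is allowed, it also selects a deadline in $[0,\infty]$ at which to stop if that sale has not occurred. These choices depend measurably on past sale times. This is the general form of predictable controls and stopping times for the sales history (Brémaud 1981, Appendix A2).

Let
$$\Psi(z)\triangleq\max_{0\le\lambda\le\Lambda}\{\lambda z+c(\lambda)\},\tag{2}$$
and let $\zeta(z)$ be the smallest maximizer. Adding the optimality inequalities for two values of $z$ shows that $\zeta$ is nondecreasing. The function $\Psi$ is nondecreasing and $\Lambda$-Lipschitz, with limits $0$ at $-\infty$ and $\infty$ at $+\infty$. Wherever $\Psi$ is positive, $\zeta$ is positive and $\Psi$ is strictly increasing. Thus $\Psi$ has a continuous, strictly increasing inverse $\Phi$ on $(0,\infty)$, and $\Phi(c^*)=0$.

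For $y>0$ and $\lambda>0$, dividing $\lambda\Phi(y)+c(\lambda)\le y$ by $\lambda$ gives $p(\lambda)-y/\lambda\le-\Phi(y)$. The smallest $\lambda$ for which equality holds is $\zeta\circ\Phi(y)$. Therefore, with $\lambda_0\triangleq\zeta\circ\Phi(c^*\theta_L/\theta_H)>0$,
$$-\Phi(y)=\max_{\lambda_0\le\lambda\le\Lambda}\Big\{p(\lambda)-\frac y\lambda\Big\}\qquad\text{for all }y\ge c^*\theta_L/\theta_H.\tag{3}$$
We will use the two constants
$$K\triangleq\frac r{\lambda_0},\qquad\rho\triangleq\frac{\theta_H\Lambda}{r+\theta_H\Lambda}<1.$$

## 3 Pricing with Perfect Demand Information

When $\theta$ is known and the whole stock must be sold, the HJB equation is the recursion
$$W(0;\theta)=R,\qquad W(n;\theta)+\Phi\Big(\frac{rW(n;\theta)}\theta\Big)=W(n-1;\theta).\tag{4}$$

**Proposition 1** *For each $\theta>0$, recursion (4) has a unique positive solution, and $W(n;\theta)$ lies between $R$ and $\theta R$.*

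**Proof:** The map $z\mapsto z+\Phi(rz/\theta)$ is continuous and strictly increasing, and its second term has the sign of $z-\theta R$. It therefore takes any value $w>0$ exactly once, at a point between $w$ and $\theta R$. The claim follows by induction. □

We abbreviate $a_n\triangleq W(n;\theta_H)$ and $b_n\triangleq W(n;\theta_L)$, so that
$$\theta_LR\le b_n\le R\le a_n\le\theta_HR.$$

## 4 Pricing with Incomplete Demand Information

Define
$$\bar\theta(q)\triangleq\theta_Lq+\theta_H(1-q),\qquad\eta(q)\triangleq\frac{q(1-q)(\theta_H-\theta_L)}{\bar\theta(q)}.$$
By Bayes' rule, a sale moves the belief from $q$ to $q-\eta(q)=\theta_Lq/\bar\theta(q)$.

We call a real function $u$ on $[0,1]$ *regular* if it is differentiable on $(0,1)$ and continuous at $1$. This class contains the one in which AC prove uniqueness. We read $\eta u'$ as zero at the two endpoints and put
$$\mathcal H[u,f](q)\triangleq\bar\theta(q)\,\Psi\big(f(q-\eta(q))-u(q)+\eta(q)u'(q)\big).$$
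The HJB equation for the problem without stopping is
$$V_0=R,\qquad rV_n=\mathcal H[V_n,V_{n-1}]\quad\text{on }[0,1],\quad n\ge1.\tag{5}$$
It is implied by, and for positive functions equivalent to, the form used by AC:
$$V_n(q)+\Phi\Big(\frac{rV_n(q)}{\bar\theta(q)}\Big)-\eta(q)V_n'(q)=V_{n-1}(q-\eta(q)).\tag{6}$$
The associated intensity and the linear approximation of AC are
$$\lambda_V^*(n,q)\triangleq\zeta\circ\Phi\Big(\frac{rV_n(q)}{\bar\theta(q)}\Big),\qquad\widetilde V_n(q)\triangleq q\,W(n;\theta_L)+(1-q)\,W(n;\theta_H).$$

**Proposition 2** *Under the assumptions of Section 2:*

i) *Equation (5) has exactly one solution $(V_n)$ in regular functions. Each $V_n$ is continuous on $[0,1]$ and continuously differentiable on $(0,1)$. For $n\ge1$ it satisfies (6), with $V_n(0)=W(n;\theta_H)$ and $V_n(1)=W(n;\theta_L)$.*

ii) *For $n\ge1$, $V_n$ is convex and strictly decreasing, and*
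$$W(n;\theta_L)\le V_n\le\widetilde V_n\le W(n;\theta_H).$$

iii) *$V_n(q)$ is the maximum of (1) when all $n$ units must be sold, and the feedback rule $\lambda_V^*$ attains it.*

**Proof:** See Section A2 in Appendix A for (i) and (ii), and Appendix B for (iii). □

The idea is to multiply (6) by $\bar\theta$, substitute (3), and add $KV_n$ to both sides. This gives
$$(K+\bar\theta)V_n-\bar\theta\eta V_n'=\bar\theta\,V_{n-1}(q-\eta)+\max_{\lambda_0\le\lambda\le\Lambda}\Big\{\bar\theta\,p(\lambda)+\Big(K-\frac r\lambda\Big)V_n\Big\}.\tag{7}$$
The right side preserves convexity and is $K$-Lipschitz in $V_n$. The left side is linear, and its inverse preserves convexity and has norm at most $1/(K+\theta_L)$. Their composition is the contraction we need.

### 4.1 Asymptotic Approximation

The linear function $R\bar\theta$ is a solution of the recursion in (5) that does not depend on $n$. Each additional unit of inventory shrinks the distance to it by a factor of $\rho$ or better.

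**Proposition 3** *Under the assumptions of Section 2, for all $n\ge0$ and on all of $[0,1]$,*
$$-(\theta_H-1)R\rho^n\le V_n-R\bar\theta\le(1-\theta_L)R\rho^n,\tag{8}$$
$$0\le1-\frac{V_n}{\widetilde V_n}\le\frac{\theta_H-\theta_L}{\theta_L}\,\rho^n.\tag{9}$$
*Moreover, $c(\lambda_V^*(n,q))\to c^*$ uniformly in $q$. If, as in AC, $c$ has a unique maximizer $\lambda^*$, then $\lambda_V^*(n,q)\to\lambda^*$ uniformly in $q$.*

**Proof:** See Section A3 in Appendix A. □

## 5 Pricing with the Option to Stop

When the retailer may collect $R$ at any time, the HJB equation becomes
$$U_0=R,\qquad rU_n=\max\big\{rR,\ \mathcal H[U_n,U_{n-1}]\big\}\quad\text{on }[0,1],\quad n\ge1.\tag{10}$$
This is the equation displayed just before (23) in AC. (The inequality in the second line of their (23) should be reversed to agree with it.) We define $\lambda_U^*$ as we did $\lambda_V^*$, with $U_n$ in place of $V_n$.

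**Proposition 4** *Under the assumptions of Section 2:*

i) *Equation (10) has exactly one solution $(U_n)$ in regular functions. Each $U_n$ is convex, nonincreasing and continuously differentiable on $[0,1]$, and $R\le U_n\le W(n;\theta_H)$.*

ii) *For $n\ge1$, $U_n>R$ on $[0,q_n^*)$ and $U_n=R$ on $[q_n^*,1]$, where $q_n^*$ is the unique root in $[0,1]$ of the smooth pasting condition*
$$R+\Phi\Big(\frac{rR}{\bar\theta(q)}\Big)=U_{n-1}(q-\eta(q)).\tag{11}$$

iii) *For all $n$, we have $V_n\le U_n$, $\lambda_V^*\le\lambda_U^*$ and $0\le U_{n+1}-U_n\le(\theta_H-1)R\rho^n$.*

iv) *$U_n(q)$ is the maximum of (1) when stopping is allowed. With $n$ units left, it is optimal to use $\lambda_U^*(n,q)$ while $q<q_n^*$ and to stop otherwise.*

**Proof:** See Section A4 in Appendix A for (i)–(iii), and Appendix B for (iv). □

Smooth pasting is not imposed in the proof. It holds because our integral operator turns continuous functions into differentiable ones.

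In both models, and under one more condition on demand, a more optimistic retailer expects to sell faster.

**Corollary 1** *Suppose also that $p$ is differentiable on $(0,\Lambda]$ and that $\lambda p'(\lambda)$ is nonincreasing. Then $\bar\theta(q)\lambda_V^*(n,q)$ and $\bar\theta(q)\lambda_U^*(n,q)$ are nonincreasing in $q$.*

**Proof:** See Section A5 in Appendix A. □

## 6 Extension: Several Market Sizes

Let $\theta$ take values $\theta_1,\dots,\theta_d\in[\theta_L,\theta_H]$. The belief $q$ now belongs to the probability simplex in $\mathbb R^d$, and $\bar\theta(q)=\sum_iq_i\theta_i$. The convexity and convergence in the next result are stated in Proposition 12 of AC, where the proof is omitted.

**Proposition 5** *Keep the other assumptions of Section 2, and suppose that all units must be sold. Then the optimal value $V_n$ is continuous and convex on the simplex and satisfies (8). It also satisfies (9), with $\widetilde V_n(q)=\sum_iq_iW(n;\theta_i)$.*

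**Proof:** See Section A6 in Appendix A. □

## 7 Concluding Remarks

The singular endpoints are harmless because they are beliefs that never move. In integral form, the HJB equation at such a belief is the perfect information recursion, so the border conditions hold automatically. The argument relies on demand being the product of an unknown scale and a known function of price. Under that structure, the price changes the speed of the belief between sales but not its path. When the price sensitivity is also unknown, the path depends on the price and our reduction does not apply.

## APPENDIX A: Main Proofs

### A1. Two Lemmas

**Lemma 1** *Let $u,v$ be regular, and let $f\le g+\delta$ on $[0,1]$ for some $\delta\ge0$. Suppose that $ru\le\mathcal H[u,f]$ and $rv\ge\mathcal H[v,g]$ at every point where $u>v$. Then $u\le v+\rho\delta$.*

**Proof:** Suppose $u(q_0)>v(q_0)$. If $q_0>0$, let $q$ maximize $u-v$ over $[q_0,1]$. If $q_0=0$, take $q=0$. In both cases $\eta(u'-v')\le0$ at $q$, and
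$$\epsilon\triangleq(u-v)(q)\ge(u-v)(q_0)>0.$$
At $q$, the argument of $\Psi$ in $\mathcal H[u,f]$ exceeds the one in $\mathcal H[v,g]$ by at most $\delta-\epsilon$. Since $\Psi$ is nondecreasing and $\Lambda$-Lipschitz, $0<r\epsilon\le\theta_H\Lambda(\delta-\epsilon)^+$. Hence $\epsilon\le\rho\delta$. □

We equip $C[0,1]$ with the supremum norm. For $g\in C[0,1]$, define
$$\hat g(x,y)\triangleq(x+y)\,g\Big(\frac x{x+y}\Big),\qquad x,y\ge0,\ x+y>0.$$
If $g(q)=\alpha q+\beta(1-q)$, then $\hat g=\alpha x+\beta y$. If $g$ is convex, it is a supremum of affine functions, so $\hat g$ is a supremum of linear functions and is convex. Set
$$\mathcal Gg(q)\triangleq\int_0^\infty e^{-Ks}\,\hat g\big(qe^{-\theta_Ls},(1-q)e^{-\theta_Hs}\big)\,ds.$$

**Lemma 2** *$\mathcal G$ is a linear map of $C[0,1]$ into itself that preserves order and convexity, with $\|\mathcal G\|\le1/(K+\theta_L)$ and $\mathcal G(K+\bar\theta)=1$. The function $u=\mathcal Gg$ is continuously differentiable on $(0,1)$ and satisfies*
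$$(K+\bar\theta)u-\bar\theta\eta u'=g\quad\text{on }[0,1].\tag{a1}$$

**Proof:** The integrand is continuous in $q$ and bounded by $e^{-(K+\theta_L)s}\|g\|$. With the properties of $\hat g$ noted above, this gives the first sentence. For $q\in\{0,1\}$, direct integration gives (a1).

Now fix $q\in(0,1)$. For $s\in\mathbb R$, put
$$m(s)\triangleq qe^{-\theta_Ls}+(1-q)e^{-\theta_Hs},\qquad\pi(s)\triangleq\frac{qe^{-\theta_Ls}}{m(s)}.$$
Then
$$m'=-\bar\theta(\pi)\,m,\qquad\pi'=\bar\theta(\pi)\,\eta(\pi),\tag{a2}$$
and $\pi$ is a diffeomorphism of $\mathbb R$ onto $(0,1)$. Because $\hat g$ is homogeneous of degree one,
$$e^{-Ks}m(s)\,u(\pi(s))=\int_s^\infty e^{-Kt}m(t)\,g(\pi(t))\,dt.\tag{a3}$$
The right side is continuously differentiable in $s$, so $u$ is continuously differentiable on $(0,1)$. Differentiating at $s=0$ gives (a1). □

### A2. Proof of Proposition 2, Parts (i) and (ii)

**Existence and shape.** Let $\mathcal C_n$ be the set of continuous convex functions $u$ on $[0,1]$ with
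$$u(0)=a_n,\qquad u(1)=b_n,\qquad u\ge b_n.$$
This set is closed and contains $\widetilde V_n$. We have $V_0\in\mathcal C_0$. Given $f=V_{n-1}\in\mathcal C_{n-1}$, let $\mathcal N$ denote the right side of (7):
$$\mathcal Nu(q)\triangleq\hat f\big(\theta_Lq,\theta_H(1-q)\big)+\max_{\lambda_0\le\lambda\le\Lambda}\Big\{\bar\theta(q)p(\lambda)+\Big(K-\frac r\lambda\Big)u(q)\Big\}.\tag{a4}$$
The coefficients $K-r/\lambda$ lie in $[0,K]$. Hence $\mathcal N$ maps $C[0,1]$ into itself, preserves order and convexity, and is $K$-Lipschitz. By Lemma 2, $\mathcal{GN}$ is a contraction with modulus $K/(K+\theta_L)$. By (3),
$$\mathcal Nu=Ku+\bar\theta\Big[f(q-\eta)-\Phi\Big(\frac{ru}{\bar\theta}\Big)\Big]\qquad\text{whenever }u\ge\theta_LR.\tag{a5}$$

Take $u\in\mathcal C_n$. From (a5) and (4),
$$\mathcal Nu(0)=(K+\theta_H)a_n,\qquad\mathcal Nu(1)=(K+\theta_L)b_n,$$
$$\mathcal Nu\ge\mathcal Nb_n\ge Kb_n+\bar\theta\Big[b_{n-1}-\Phi\Big(\frac{rb_n}{\theta_L}\Big)\Big]=(K+\bar\theta)b_n.\tag{a6}$$
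By Lemma 2, it follows that $\mathcal{GN}u\in\mathcal C_n$. Banach's theorem gives a fixed point $V_n\in\mathcal C_n$. Equating (a1) with (a5) and cancelling $KV_n$ gives (6), and hence (5).

The second inequality in (a6) is strict for $q<1$, because $\bar\theta(q)>\theta_L$. Thus $V_n>b_n=V_n(1)$ on $[0,1)$. A convex function with this property is strictly decreasing. It also lies below its chord $\widetilde V_n$, which proves the bounds.

**Uniqueness.** Suppose two regular solutions of (5) agree at level $n-1$. Lemma 1 with $\delta=0$, applied in both directions, shows that they agree at level $n$. □

### A3. Proof of Proposition 3

The function $v=R\bar\theta$ is affine, so $v(q-\eta)-v+\eta v'=0$. Therefore $\mathcal H[v,v]=\bar\theta c^*=rv$. The bounds (8) hold at $n=0$, and Lemma 1, applied to $V_n$ and $v$ in both orders, carries them from $n-1$ to $n$.

The affine function $\widetilde V_n-v$ agrees with $V_n-v$ at the endpoints, so it obeys the same bounds. Hence $0\le\widetilde V_n-V_n\le(\theta_H-\theta_L)R\rho^n$. Dividing by $\widetilde V_n\ge\theta_LR$ gives (9).

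Finally, $y_n\triangleq rV_n/\bar\theta\to c^*$ uniformly, so $c(\lambda_V^*)=y_n-\lambda_V^*\Phi(y_n)\to c^*$ uniformly. If the continuous function $c$ has a unique maximizer on the compact interval $[0,\Lambda]$, this forces $\lambda_V^*\to\lambda^*$ uniformly. □

### A4. Proof of Proposition 4, Parts (i)–(iii)

**Existence.** Let $\mathcal D_n$ be the set of continuous convex functions $u$ with
$$u(0)=a_n,\qquad u(1)=R,\qquad u(q)\ge\max\{R,(1-q)a_n\}.$$
It is closed and contains the chord with these end values, and $U_0\in\mathcal D_0$. Given $f=U_{n-1}\in\mathcal D_{n-1}$, define $\mathcal N$ by (a4) and set
$$\mathcal Tu\triangleq\mathcal G\max\{\mathcal Nu,(K+\bar\theta)R\}.$$
As before, $\mathcal T$ is a contraction that preserves convexity, and $\mathcal Tu\ge R$. For $u\in\mathcal D_n$, (a5) and (4) give
$$\mathcal Nu(0)=(K+\theta_H)a_n\ge(K+\theta_H)R,$$
$$\mathcal Nu(1)=(K+\theta_L)R-\theta_L\Phi(c^*/\theta_L)\le(K+\theta_L)R.$$
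So $\mathcal Tu$ has the required end values.

Each of the functions $\hat f(\theta_Lq,\theta_H(1-q))$, $\bar\theta(q)$ and $u(q)$ is at least $1-q$ times its value at zero. They enter (a4) with nonnegative coefficients, so $\mathcal Nu(q)\ge(1-q)(K+\theta_H)a_n$. Applying $\mathcal G$ gives $\mathcal Tu(q)\ge(1-q)a_n$. Thus $\mathcal T$ maps $\mathcal D_n$ into itself and has a fixed point $u=U_n$ there.

Since $u$ is convex and minimal at $1$, it is nonincreasing. On $(0,1)$ its derivative is continuous and monotone, and it takes values in $[-a_n,0]$ because $u(q)\ge(1-q)u(0)$. Hence $u$ is continuously differentiable on $[0,1]$. By (a1),
$$(K+\bar\theta)u-\bar\theta\eta u'=\max\{\mathcal Nu,(K+\bar\theta)R\}.$$
Where $u>R$, the left side exceeds $(K+\bar\theta)R$, so the maximum equals $\mathcal Nu$. With (a5), we obtain
$$u+\Phi\Big(\frac{ru}{\bar\theta}\Big)-\eta u'\ge f(q-\eta),\qquad\text{with equality where }u>R.\tag{a7}$$
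Together with $u\ge R$, this is (10).

**Uniqueness and comparisons.** Any regular solution of (10) satisfies $U_n\ge R$ and $rU_n\ge\mathcal H[U_n,U_{n-1}]$, with equality in the latter where $U_n>R$. Lemma 1 therefore applies when $v$ solves (10) and $u$ solves (5) or (10), at any inventory levels.

By induction, Lemma 1 with $\delta=0$ gives uniqueness, $V_n\le U_n$ and $U_n\le U_{n+1}$. Starting from $U_1-U_0\le(\theta_H-1)R$, it also gives the geometric bound in (iii). The inequality $\lambda_V^*\le\lambda_U^*$ follows because $\zeta\circ\Phi$ is nondecreasing.

**The threshold.** Let $q_n^*$ be the smallest point at which $u=R$. Then $u=R$ on $[q_n^*,1]$, and $\eta u'=0$ at $q_n^*$. Let $\Delta(q)$ be the left side of (11) minus its right side. This function is strictly increasing, since $\bar\theta$ is strictly decreasing, $q-\eta(q)$ is increasing and $f$ is nonincreasing.

By (a7), $\Delta(q_n^*)\ge0$. If $q_n^*>0$, letting $q\uparrow q_n^*$ in the equality case of (a7) gives $\Delta(q_n^*)=0$. If $q_n^*=0$, the same conclusion follows from $\Delta(0)=R+\Phi(c^*/\theta_H)-a_{n-1}\le0$. □

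### A5. Proof of Corollary 1

We use the increasing-differences argument of Topkis (1978). Let $Y$ be $V_n$ or $U_n$, take $q_1<q_2$, and write $t_i=\bar\theta(q_i)$. By the observation preceding (3), the selling rate $s_i$ at $q_i$ is the smallest maximizer of
$$F_i(s)=p(s/t_i)-rY(q_i)/s\qquad\text{on }(0,t_i\Lambda].$$
We have $sF_i'(s)=(s/t_i)\,p'(s/t_i)+rY(q_i)/s$. Since $t_1>t_2$ and $Y(q_1)\ge Y(q_2)$, the difference $F_1-F_2$ is nondecreasing on $(0,t_2\Lambda]$. If $s_1<s_2$, then $F_2(s_1)<F_2(s_2)$, and so $F_1(s_1)<F_1(s_2)$. This contradicts the choice of $s_1$. □

### A6. Proof of Proposition 5

For a nonzero $x\in\mathbb R_+^d$, let $|x|=\sum_ix_i$ and $\hat g(x)=|x|\,g(x/|x|)$. Put $x(s)=(q_ie^{-\theta_is})_i$, $m=|x|$ and $\pi=x/m$, and define $\mathcal Gg(q)=\int_0^\infty e^{-Ks}\hat g(x(s))\,ds$. Throughout, replace $q-\eta(q)$ by $q^+=(\theta_iq_i/\bar\theta(q))_i$, and replace $\eta u'$ by
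$$Du(q)\triangleq\frac1{\bar\theta(q)}\,\frac d{ds}u(\pi(s))\Big|_{s=0}.$$
The first term of (a4) becomes $\hat f((\theta_iq_i)_i)$. Call $u$ regular if it is continuous on the simplex and $Du$ exists everywhere.

Lemma 1 holds because $D(u-v)=0$ at a global maximum of $u-v$. Identity (a3) is unchanged. It shows that $u=\mathcal Gg$ is continuously differentiable along each curve $\pi$ and satisfies (a1).

Take for $\mathcal C_n$ the continuous convex functions $u\ge\theta_LR$ that equal $W(n;\theta_i)$ at the $i$th vertex. The map $\mathcal{GN}$ preserves the vertex values by (4). It preserves the lower bound because $\Phi(c^*\theta_L/\bar\theta)\le0$ in (a5) gives $\mathcal N(\theta_LR)\ge(K+\bar\theta)\theta_LR$. So the fixed point $V_n$ exists and is convex.

For affine $v$, the identity $\pi_i'=\pi_i(\bar\theta(\pi)-\theta_i)$ gives $v(q^+)-v(q)+Dv(q)=0$. Section A3 therefore applies. Appendix B differentiates only along the curves $\pi$, so it identifies $V_n$ with the optimal value. □

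## APPENDIX B: Verification

We prove Propositions 2(iii) and 4(iv) together, by induction on $n$. The case $n=0$ is immediate. Write $Y_n$ for $V_n$ or $U_n$, as appropriate.

**Upper bound.** Fix a prior $q$ and a policy, with initial schedule $\lambda_t$ and deadline $\sigma$. If stopping is not allowed, $\sigma=\infty$. Define $m$ and $\pi$ as in the proof of Lemma 2; equations (a2) also hold when $q\in\{0,1\}$. Put
$$I_t=\int_0^t\lambda_s\,ds,\qquad M_t=m(I_t),\qquad q_t=\pi(I_t).$$
For $t<\sigma$, the probability of no sale by time $t$ is $M_t$, and the posterior on that event is $q_t$. The first sale has density $\lambda_t\bar\theta(q_t)M_t$, and it moves the belief to $q_t-\eta(q_t)$. Conditioning on this sale and using the induction hypothesis, we find that the payoff $J$ of the policy satisfies
$$J\le\int_0^\sigma e^{-rt}M_t\,\bar\theta(q_t)\Big[c(\lambda_t)+\lambda_tY_{n-1}\big(q_t-\eta(q_t)\big)\Big]dt+e^{-r\sigma}M_\sigma R.\tag{b1}$$
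The function $Z_t=e^{-rt}M_tY_n(q_t)$ is locally absolutely continuous and tends to zero. By (a2), for almost every $t$,
$$-Z_t'=e^{-rt}M_t\Big[rY_n+\lambda_t\bar\theta\,(Y_n-\eta Y_n')\Big](q_t).$$
Since $rY_n\ge\mathcal H[Y_n,Y_{n-1}]$, the integrand in (b1) is at most $-Z_t'$. The last term of (b1) vanishes if $\sigma=\infty$, and otherwise it is at most $Z_\sigma$ because $U_n\ge R$. Hence $J\le Z_0=Y_n(q)$.

**Attainment.** The function $\ell(s)=\lambda_Y^*(n,\pi(s))$ is Borel. It takes values in $[\lambda_0,\Lambda]$ because $Y_n\ge\theta_LR$. Let $I$ be the inverse of the bi-Lipschitz map $s\mapsto\int_0^sdx/\ell(x)$, and put $\lambda_t=\ell(I_t)$. Then $I_t'=\lambda_t$ almost everywhere, so this schedule implements the feedback rule. If stopping is allowed, take $\sigma=\inf\{t\ge0:q_t\ge q_n^*\}$. These choices are jointly Borel in time and the prior, so the construction can be repeated after each sale.

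By induction, (b1) is now an equality. For $t<\sigma$ we have $rY_n=\mathcal H[Y_n,Y_{n-1}]$ at $q_t$, and $\lambda_t$ attains the maximum that defines $\Psi$ there. If $\sigma<\infty$, then $U_n(q_\sigma)=R$. Every inequality above is therefore an equality, and $J=Y_n(q)$. □
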